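# THE DISTRIBUTIONS OF DISCOUNTED RETURN UNDER STATIONARY POLICIES: CONTINUOUS TIME

Claude

*Autonomous unpublished manuscript*

The probability laws that occur as the total discounted return of a stationary policy in some finite continuous time Markov decision process are characterized. Rewards accrue at rates, the discount rate is constant, and the initial state may be random. A law occurs if and only if it is a finite mixture of point masses and *basic* densities. A basic density is positive on an interval, solves Fuchsian differential equations piecewise, has no finite singular point outside that interval, and satisfies an explicit dominance condition, involving all its analytic continuations, at each finite singular point. The process can always be taken to be absorbing. This is the discounted counterpart of O'Cinneide's characterization of phase-type distributions.

*Key words and phrases.* Markov decision processes, distribution of return, moment optimality, phase-type distributions, Fuchsian equations, positive realization.

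## 1. Introduction

This paper determines which return distributions a stationary policy can produce in a finite continuous time Markov decision process with discounting. Jaquette (1973, 1975) ranks policies by the whole sequence of moments of the return, and hence by its distribution. His continuous time paper derives the Laplace transform and the moments from the process. We solve the converse problem: given a distribution and a finite set of reward rates, is there a process, with any finite number of states and any initial distribution, that has this return?

Without discounting the answer is known. The total of nonnegative rewards earned before absorption has a phase-type law (Kulkarni (1989)), and O'Cinneide (1990) characterized these laws. Other proofs of his theorem are given by Maier (1991), Horváth and Telek (2015) and Peralta (2026).

With discounting, the work known to us goes from the process to the law. Sobel (1982) studies the distribution in discrete time, and Hesselager and Norberg (1996) give equations for it in continuous time. By time reversal, the same laws arise as stationary laws of randomly switched linear flows. There Herbach (2019) identifies Dirichlet means and generalized products of beta variables for two families of chains, and Bianucci and Mannella (2026) note the Fuchsian form of the equations under renewal switching. We know of no earlier characterization.

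The answer has a feature with no counterpart for phase-type laws. Whether a density occurs depends on branches of its analytic continuation other than the density itself. For example, the density proportional to $(1+\sqrt x)^\gamma$ on $(0,1)$ occurs if and only if $\gamma\ge0$.

Section 2 defines basic densities. Section 3 constructs an absorbing process for each of them. Section 4 shows that nothing else occurs apart from point masses and mixtures, and states the characterization as Theorem 2. Section 5 describes all possible differences between the return laws of two stationary policies and gives examples.

## 2. Preliminaries and notation

A stationary policy determines a finite Markov chain $X(t)$ with generator $Q=(q_{ij})$ and reward rates $r_i$. Every such chain arises in this way. Dividing $Q$ and the rewards by the discount rate, we may take that rate to be 1, so the return is

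$$R=\int_0^\infty e^{-t}r_{X(t)}\,dt .$$

Let $\Sigma$ be a finite set of real numbers. A *return law on* $\Sigma$ is the law of $R$ for some finite chain with all $r_i\in\Sigma$ and some initial distribution. The chain is *absorbing* if each of its recurrent states is absorbing.

We identify a density with its measure and write $D_rg=((x-r)g)'$, the derivative being taken in the sense of distributions. The laws $\mu_i$ of $R$ given $X(0)=i$ satisfy

$$-D_{r_i}\mu_i=\sum_jq_{ij}\mu_j .\tag{2.1}$$

The Laplace transform of (2.1) is the equation $\theta_f\mathbf U_{f^\infty}=\mathbf 0$ of Jaquette (1975). The $\mu_i$ are the only compactly supported probability measures solving (2.1). Indeed, (2.1) gives the recursion $(nI-Q)\mathbf M_n=n\,\mathrm{diag}(r_i)\mathbf M_{n-1}$ for the vectors of moments, and $nI-Q$ is invertible for $n\ge1$.

If $k$ is integrable on $(0,\infty)$ and $h$ is a finite signed measure, let $k*_rh$ be the image of $k(u)\,du\times h(dy)$ under $(u,y)\mapsto r+e^{-u}(y-r)$. This operation multiplies the $n$th moment of $h$ about $r$ by $\int_0^\infty e^{-nu}k(u)\,du$. If $h$ has a density, then

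$$(k*_rh)(r\pm t)=\int_0^\infty k(u)e^u\,h(r\pm te^u)\,du\qquad(t>0).\tag{2.2}$$

A density on $(0,\infty)$ is *phase-type* if it is the density of the absorption time of a finite chain. We use the following two known results.

**O'Cinneide's theorem.** *A probability density on $(0,\infty)$ is phase-type if and only if it is continuous and strictly positive and its Laplace transform is rational with a unique pole of largest real part.*

**Perron–Frobenius theorem.** *A real matrix with nonnegative off-diagonal entries has only one eigenvalue of largest real part, apart from multiplicity, and that eigenvalue is real.*

Now let $\Sigma$ have least element $a$ and greatest element $b>a$. The components of $[a,b]\setminus\Sigma$ are called *gaps*. A real function vanishing off $[a,b]$ is *Fuchsian for* $\Sigma$ if its restriction to each gap has these properties:

- it continues analytically along every path in $\mathbb C\setminus\Sigma$;
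- its continuations span a finite dimensional space;
- they grow at most like a power in every sector at a point of $\Sigma$ or at infinity.

All these continuations, from all the gaps, are the *branches* of the function. By the classical theory of regular singular points (Coddington and Levinson (1955), Chapter 4), each restriction solves a linear differential equation with rational coefficients. Near $r\in\Sigma$, each branch is a convergent sum of *terms*

$$c\,t^\zeta(\log t)^j,\qquad t=\pm(x-r).$$

Here $j$ is bounded and the *exponents* $\zeta$ lie in finitely many progressions $\zeta_0,\zeta_0+1,\dots$. The branch is *integrable* at $r$ if all its exponents have real part greater than $-1$. Its *variation* at $r$ is its continuation once around $r$, minus the branch itself.

Let $\kappa$ be real and let $m\ge0$ be an integer. An expansion is *dominated by* $(\kappa,m)$ if each of its terms has either $\operatorname{Re}\zeta>\kappa$, or $\zeta=\kappa$ and $j\le m$. It *has type* $(\kappa,m)$ if it is also asymptotic to a positive multiple of $t^\kappa|\log t|^m$ as $t\downarrow0$. A nonzero trigonometric polynomial in $\log t$ does not tend to zero, which gives the following fact.

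**(E)** If an expansion is $O(t^\kappa|\log t|^m)$ as $t\downarrow0$, then all its terms have $\operatorname{Re}\zeta\ge\kappa$, and those with $\operatorname{Re}\zeta=\kappa$ have $j\le m$.

**Definition.** A function $\varphi$ that is Fuchsian for $\Sigma$ is *basic for* $\Sigma$ if it satisfies the following conditions.

- **(B1)** It is positive on every gap.
- **(B2)** At each $r\in\Sigma$ it has a type $(\kappa_r,m_r)$, with $\kappa_r>-1$, as a function of $t=|x-r|$ for $x\in(a,b)$. If $a<r<b$, the type is the same on both sides and $\kappa_r\le0$.
- **(B3)** If $a<r<b$, every branch is dominated at $r$ by $(\kappa_r,m_r)$.
- **(B4)** If $r=a$ or $r=b$, every branch is integrable at $r$ and its variation there is dominated by $(\kappa_r,m_r)$.

The letter $C$ denotes a positive constant whose value may change. We write $\asymp$ when a ratio lies between two such constants.

## 3. Constructing a process with a given return

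Fix $\Sigma$ and a function $\varphi$ that is basic for $\Sigma$. Let $\mathscr K$ be the set of nonnegative multiples of return laws of absorbing chains with rewards in $\Sigma$. Taking disjoint unions of chains shows that $\mathscr K$ is a convex cone. We shall prove that $\varphi\in\mathscr K$.

The function $\varphi$ can be expressed through a system like (2.1), but one whose coefficients have arbitrary signs. Repeated integration makes the diagonal of that system dominant. We can then realize the *error* of a polynomial approximation exactly, after adding a small positive weight to it. What remains of $\varphi$ is elementary and is covered by O'Cinneide's theorem.

The first lemma uses the normalization by masses familiar from phase-type theory; see, for example, Peralta (2026).

**Lemma 3.1.** *Let $g_1,\dots,g_n$ be nonzero finite positive measures with compact support. Suppose that*

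$$-D_{r_i}g_i=\sum_jb_{ij}g_j+s_i ,$$

*where $r_i\in\Sigma$, $b_{ij}\ge0$ for $i\ne j$, and $0\ne s_i\in\mathscr K$. Then each $g_i$ is in $\mathscr K$.*

**Proof.** Write $\|g\|$ for total mass. Integration gives $\sum_jb_{ij}\|g_j\|+\|s_i\|=0$. Take states $1,\dots,n$ with rewards $r_i$ and put $q_{ij}=b_{ij}\|g_j\|/\|g_i\|$. From state $i$, at rate $\|s_i\|/\|g_i\|$, start an auxiliary absorbing chain with return law $s_i/\|s_i\|$. This defines an absorbing chain. The measures $g_i/\|g_i\|$, together with the laws of return from the auxiliary states, solve (2.1). The conclusion follows from uniqueness. ∎

**Lemma 3.2.** (a) *If $k$ is a positive multiple of a phase-type density, $r\in\Sigma$ and $h\in\mathscr K$, then $k*_rh\in\mathscr K$.*

(b) *Let $r\ne r'$ be in $\Sigma$, and let $g$ be positive on the open interval between them and zero elsewhere. Suppose that on this interval $g$ is a finite sum of terms in $t=|x-r|$ and has a type $(\kappa,m)$ at $r$ with $\kappa>-1$. Then $g\in\mathscr K$. In particular this holds if $g$ is a positive polynomial on the interval.*

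**Proof.** For (a), precede the chain for $h$ by the phases of $k$, each with reward $r$. For (b), we have $g=k*_r\delta_{r'}$ with $k(u)=|r'-r|e^{-u}g(r+(r'-r)e^{-u})$. O'Cinneide's theorem applies to $k$ after normalization, and $\delta_{r'}\in\mathscr K$. ∎

Let $\mathscr M$ be the span, over the real rational functions, of $\varphi$ and its derivatives taken gap by gap. It has finite dimension $\nu$. Let $\mathscr N$ consist of the elements of $\mathscr M$ that are Fuchsian for $\Sigma$ and whose branches are all integrable at every point of $\Sigma$. Put $Jg(x)=\int_{-\infty}^xg(y)\,dy$.

The next lemma is a version of the normal form of Okubo (1987). We need one system that serves for all of $\mathscr N$ and is valid across the points of $\Sigma$.

**Lemma 3.3.** *There are a finite vector $G=(G_i)$ of elements of $\mathscr N$, points $r_i\in\Sigma$, and a real matrix $A$ such that*

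$$D_{r_i}J^lG_i=\big((A+lI)J^lG\big)_i\qquad(l=0,1,\dots)\tag{3.1}$$

*on the whole line. Moreover, every element of $\mathscr N$ is a finite linear combination of the functions $J^lG_i$.*

**Proof.** Let $N=|\Sigma|$ and $P(x)=\prod_{r\in\Sigma}(x-r)$. For an integer $d$, let $\mathscr N_d$ consist of those $g\in\mathscr N$ whose branches are all $O(|x|^d)$ in sectors at infinity. These spaces exhaust $\mathscr N$. For $g\in\mathscr N$ we have $g\in\mathscr N_d$ if and only if $xg\in\mathscr N_{d+1}$.

We first show that $\mathscr N_d=0$ for $d<-N\nu$. Suppose $g\in\mathscr N_d$ is nonzero on some gap. Its continuations from that gap span a space of dimension $n\le\nu$. The Wronskian of a basis has power growth and is multiplied by a constant along each loop. It therefore equals $p(x)\prod_r(x-r)^{\beta_r}$, where $p$ is a polynomial with no zero in $\Sigma$. By integrability it is $O(|x-r|^{-n^2})$ at $r$, so $\operatorname{Re}\beta_r\ge-n^2$. At infinity it is $O(|x|^{nd})$. Hence $d\ge-Nn\ge-N\nu$.

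Next, elements of $\mathscr N_d$ that are linearly independent modulo $\mathscr N_{d-1}$ are independent over the polynomials. To see this, take the coefficients of the highest power of $x$ in a supposed relation; they give a relation modulo $\mathscr N_{d-1}$. Thus $\dim\mathscr N_d/\mathscr N_{d-1}\le\nu$, and each $\mathscr N_d$ is finite dimensional.

Multiplication by $x$ maps $\mathscr N_d/\mathscr N_{d-1}$ injectively into $\mathscr N_{d+1}/\mathscr N_d$. Since the dimensions are bounded, it is bijective for all $d$ from some $d_0$ on. If $v_1,v_2,\dots$ is a basis of $\mathscr N_{d_0}$, it follows that

$$\mathscr N_{d_0+n}=\Big\{\sum_jp_jv_j:\ \deg p_j\le n\Big\}\qquad(n\ge0).\tag{3.2}$$

For $i=(r,j)$ put $r_i=r$ and $G_i=v_jP/(x-r)$. By (3.2) and Lagrange interpolation, the $G_i$ span $\mathscr N_{d_0+N-1}$. The function $Pv_j$ tends to zero at each point of $\Sigma$ and is absolutely continuous on the line. Hence $D_{r_i}G_i=(Pv_j)'$ has no atoms and lies in $\mathscr N_{d_0+N-1}$. This gives a matrix $A$ satisfying (3.1) for $l=0$.

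If (3.1) holds for $l$, integration gives

$$(x-r_i)J^lG_i=\big((A+lI)J^{l+1}G\big)_i ,$$

and (3.1) for $l+1$ follows from the product rule. The same formula shows that the span of the $J^lG_i$ is closed under multiplication by $x$. By (3.2) this span contains $\mathscr N$. ∎

Fix integers $M$ and $K$ with

$$M\ge1,\qquad M>\max_r\kappa_r,\qquad K\ge M+2+\max_i\sum_j|A_{ij}| .$$

Let $w=((x-a)(b-x))^M$ on $[a,b]$ and $w=0$ elsewhere. Then $w\in\mathscr K$ by Lemma 3.2, and $w\le C\varphi$ by (B1) and (B2). The following lemma is the main step.

**Lemma 3.4.** *For every $g\in\mathscr N$ and $\varepsilon>0$ there is a polynomial $p$ such that both functions $\varepsilon w\pm(J^Kg-p)1_{[a,b]}$ belong to $\mathscr K$.*

**Proof.** Since $\mathscr K$ is a convex cone containing $w$, the functions that can be approximated in this sense form a linear space. By Lemma 3.3 it suffices to treat the components of $H=J^lG$ for $l\ge K$.

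The vector $H$ has $M+1$ continuous derivatives. Approximate it in $C^{M+1}[a,b]$ by a polynomial vector $p$, corrected by Hermite interpolation so that the derivatives of orders $0,\dots,M$ agree at $a$ and $b$. Put $Z=(H-p)1_{[a,b]}$. By Taylor's formula, for any $\delta>0$ we can arrange that $|Z_i|\le\delta w$ and $|Z_i'|\le\delta w$. By (3.1),

$$\rho_i=\big((A+lI)Z\big)_i-D_{r_i}Z_i$$

is a polynomial on $[a,b]$. It satisfies $|\rho_i|\le C\delta w$ with $C$ independent of $\delta$. Choose $\delta$ so that $\delta<\varepsilon$ and $C\delta<\varepsilon$.

We remove the signs of $A$ by the standard device of doubling the states. For $\sigma=\pm1$ put $g_i^\sigma=\varepsilon w+\sigma Z_i$, which is positive on $(a,b)$. Substitution gives

$$-D_{r_i}g_i^\sigma=-l\,g_i^\sigma+\sum_{j:A_{ij}\ne0}|A_{ij}|\,g_j^{-\sigma\operatorname{sgn}A_{ij}}+s_i^\sigma ,$$

where

$$s_i^\sigma=\varepsilon\Big[\Big(l-\sum_j|A_{ij}|\Big)w-D_{r_i}w\Big]+\sigma\rho_i .$$

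For $r\in[a,b]$ and $x\in(a,b)$,

$$D_rw=\Big[1+M\Big(\frac{x-r}{x-a}+\frac{r-x}{b-x}\Big)\Big]w\le(1+M)w ,$$

because one of the two fractions is nonpositive and the other is at most 1. Therefore $s_i^\sigma\ge(\varepsilon-C\delta)w$. Thus $s_i^\sigma$ is a positive polynomial on $(a,b)$ and lies in $\mathscr K$. Lemma 3.1 now gives $g_i^\sigma\in\mathscr K$. ∎

We next reduce $\varphi$ to functions smooth enough for Lemma 3.4. This is where (B3) and (B4) are used.

**Lemma 3.5.** *There is a decomposition $\varphi=\sum_{r\in\Sigma}k_r*_rh_r$ with the following properties.*

(a) *$|h_r|\le Cw$, and $h_r=J^Kg_r+\pi_r1_{(r,\infty)}$ for some $g_r\in\mathscr N$ and some polynomial $\pi_r$.*

(b) *$k_r=k_r^+-k_r^-$, where the $k_r^\pm$ are positive multiples of phase-type densities. If $u^je^{-(\zeta+1)u}$ occurs in $k_r^\pm$ and $\zeta$ is not real, then $\operatorname{Re}\zeta>\kappa_r$.*

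(c) *With $\bar k_r=k_r^++k_r^-$, we have $\bar k_r*_rw\le C\varphi$. Outside any neighborhood of $r$ we have $\bar k_r*_rw=O(w)$.*

**Proof.** Put $n_r=m_r$ if $a<r<b$ and $\kappa_r=0$, and put $n_r=m_r+1$ otherwise. Let $E_r$ be the set of $\zeta$ with $\kappa_r<\operatorname{Re}\zeta\le K$ that differ by an integer from zero, from an exponent at $r$ of some branch of $\varphi$, or from the conjugate of such an exponent. This set is finite and nonempty. Let $j_0$ be an integer exceeding all powers of logarithms in the branches of $\varphi$, and define the real polynomial

$$\Pi_r(y)=(\kappa_r+1-y)^{n_r}\prod_{\zeta\in E_r}(\zeta+1-y)^{j_0}.$$

Let $L=K+1+\max_r\deg\Pi_r$. Choose real polynomials $e_r$ with $\sum_re_r=1$ such that $(x-r')^L$ divides $e_r$ for every $r'\in\Sigma\setminus\{r\}$. Put

$$h_r=\Pi_r(D_r)(e_r\varphi).$$

Each time $D_r$ is applied, the product being differentiated is absolutely continuous. So $h_r$ may be computed gap by gap. At $r'\ne r$, all exponents of all its branches have real part greater than $K$.

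At $r$, the operator $\zeta+1-D_r$ sends $t^\zeta(\log t)^j$ to $-jt^\zeta(\log t)^{j-1}$. It creates no new exponents and raises no power of a logarithm. Hence $\Pi_r(D_r)$ removes all terms with $\kappa_r<\operatorname{Re}\zeta\le K$. Consider the terms of a branch of $e_r\varphi$ with $\operatorname{Re}\zeta\le\kappa_r$.

If $a<r<b$, then by (B3) they have $\zeta=\kappa_r$ and $j\le m_r$. They are removed when $\kappa_r<0$ and reduced to a constant when $\kappa_r=0$.

Let $r$ be an endpoint. For a polynomial $p$, the variation of $t^\zeta p(\log t)$ is $t^\zeta\tilde p(\log t)$. Here $\tilde p$ has the same degree as $p$ if $\zeta$ is not an integer, and degree one less if it is. By (B4), each term under consideration is therefore either a nonnegative integer power of $t$, or has $\zeta=\kappa_r$ and $j\le m_r+1$. The value $j=m_r+1$ is possible only if $\kappa_r$ is an integer. So $\Pi_r(D_r)$ turns the sum of these terms into a polynomial.

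In both cases every branch of $h_r$ at $r$ is a polynomial plus terms with $\operatorname{Re}\zeta>K$. The $K$th derivative $g_r$ of $h_r$, taken gap by gap, thus belongs to $\mathscr N$. Since $h_r$ has $K$ continuous derivatives on $\mathbb R\setminus\{r\}$, the difference $h_r-J^Kg_r$ is zero to the left of $r$ and a polynomial to the right. If $r$ is interior, $h_r$ is bounded near $r$. If $r$ is an endpoint, then $e_r\varphi$ itself is dominated by $(\kappa_r,m_r)$, so $h_r=O(t^K)$ there. This proves (a).

The $n$th moment of $h_r$ about $r$ is $\Pi_r(-n)$ times that of $e_r\varphi$. Let $k_r$ be the function with Laplace transform $1/\Pi_r(-y)$. Then $k_r*_rh_r$ and $e_r\varphi$ have compact support and the same moments, so they are equal. This gives the decomposition.

If $n_r\ge1$, put $k^0(u)=(1+u)^{n_r-1}e^{-(\kappa_r+1)u}$. If $n_r=0$, put $k^0(u)=e^{-(1+\eta)u}$, where $0<\eta<\operatorname{Re}\zeta$ for all $\zeta\in E_r$. For large $C$, the functions $k_r^-=Ck^0$ and $k_r^+=k_r+Ck^0$ satisfy O'Cinneide's conditions after normalization, and $\bar k_r\le3Ck^0$. This proves (b).

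For (c), use (2.2), in which the integrand vanishes for $u>\log((b-a)/t)$. Away from $r$ this gives $k^0*_rw=O(w)$. If $r$ is interior, bounding $w$ by a constant gives

$$(k^0*_rw)(r\pm t)=O(t^{\kappa_r}|\log t|^{m_r}).$$

If $r$ is an endpoint, the same estimate follows from $w(r\pm te^u)\le C(te^u)^M$ and $M>\kappa_r$. Now apply (B2) and $w\le C\varphi$. ∎

The construction can now be completed.

**Theorem 1.** *Every probability density that is basic for $\Sigma$ is the return density of a finite absorbing chain with rewards in $\Sigma$ and a suitable initial distribution.*

**Proof.** Let $\varepsilon>0$. By Lemmas 3.4 and 3.5(a) there are functions $p_r$, zero off $[a,b]$ and polynomial on each side of $r$ in $[a,b]$, such that $\varepsilon w\pm(h_r-p_r)\in\mathscr K$. In particular $|h_r-p_r|\le\varepsilon w$, so $p_r=O(w)$. Put

$$\psi_r=k_r*_rp_r-\varepsilon\,\bar k_r*_rw .$$

Then

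$$k_r*_rh_r-\psi_r=k_r^+*_r(\varepsilon w+h_r-p_r)+k_r^-*_r(\varepsilon w-h_r+p_r).$$

The right side belongs to $\mathscr K$ by Lemma 3.2(a), and it is at most $2\varepsilon\,\bar k_r*_rw$. By Lemma 3.5(c) we may fix $\varepsilon$ so small that

$$\varphi-\sum_r\psi_r\in\mathscr K,\qquad \tfrac12\varphi\le\sum_r\psi_r\le\varphi .\tag{3.3}$$

It remains to show that $\sum_r\psi_r\in\mathscr K$.

Call $[a,r]$ and $[r,b]$, when nondegenerate, the *sides* of $r$. By (2.2) and Lemma 3.5(b), on each side $\psi_r$ is a finite sum of terms in $t=|x-r|$, and its nonreal exponents have real part greater than $\kappa_r$. Away from $r$ it is analytic and $O(w)$. Thus $\psi_r/w$ extends continuously to the closed side, except possibly at $r$.

Near $r$, (3.3) gives $\frac12\varphi-Cw\le\psi_r\le\varphi+Cw$. By (E), $\psi_r$ is dominated by $(\kappa_r,m_r)$. If $r$ is interior and $(\kappa_r,m_r)=(0,0)$, then $\psi_r/w$ has finite one-sided limits at $r$. In every other case $w=o(\varphi)$ at $r$, so $\psi_r$ has type $(\kappa_r,m_r)$ and $\psi_r/w\to+\infty$.

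Consequently, for any constant $\Lambda$, the truncation $\min(\psi_r/w,\Lambda)$ is continuous on each closed side. The functions $\psi_r/w$ are bounded below, and their sum exceeds a positive constant. For large $\Lambda$ the sum of the truncations also exceeds a positive constant. By the Weierstrass theorem we can choose $P_r$, polynomial on each side of $r$, such that $P_r$ is strictly less than the truncation on each closed side and $\sum_rP_r>0$ on every gap. Write

$$\sum_r\psi_r=\sum_r(\psi_r-P_rw)+w\sum_rP_r .$$

On each open side of $r$, the function $\psi_r-P_rw$ is positive, is a finite sum of terms, and has type $(\kappa_r,m_r)$. The last summand is a positive polynomial on each gap. All these pieces belong to $\mathscr K$ by Lemma 3.2(b). ∎

## 4. No other distributions occur

Consider an arbitrary finite chain. We make absorbing every state from which no different reward can be reached, which changes none of the $\mu_i$. Let $F_i$ be the distribution function of $\mu_i$. Integrating (2.1) gives $(r_i-x)\mu_i(dx)=\sum_jq_{ij}F_j(x)\,dx$. So $\mu_i$ is absolutely continuous apart from a possible atom at $r_i$. Between the rewards, $W=F$ solves

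$$(r_i-x)W_i'=\sum_jq_{ij}W_j .\tag{4.1}$$

**Lemma 4.1.** *Every solution of* (4.1) *continues along every path avoiding the rewards, with power growth at the rewards and at infinity. At each reward it is a constant vector plus terms whose exponents have positive real part.*

**Proof.** Solved for $W'$, the system has simple poles at the rewards and coefficients $O(1/x)$ at infinity. This gives the first assertion.

Let $B$ be the set of nonabsorbing states with reward $r$. The residue matrix $V$ at $r$ agrees with $-Q$ in the rows indexed by $B$ and is zero in the other rows. The chain can leave $B$ from each of its states, so the eigenvalues of $-Q_{BB}$ have positive real part. The only other eigenvalue of $V$ is zero, and it is semisimple.

Let $t^\zeta v(\log t)$ be the part of a solution with exponent $\zeta$, where $\zeta$ is lowest in its class modulo the integers. The polynomial vector $v$ satisfies $v'=(V-\zeta I)v$. Hence $\zeta$ is an eigenvalue of $V$, and $v$ is constant if $\zeta=0$. ∎

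In the next two lemmas the smallest reward is 0, and $\delta>0$ is less than every positive reward.

**Lemma 4.2.** *If $W$ is a nonnegative solution of* (4.1) *on $(0,\delta]$, then every nonzero nonnegative combination of its components has a type at 0.*

**Proof.** Call the least real part of the exponents of a function its *order*. By (E), the order of a sum of nonnegative functions is the least of their orders. Call $i$ *bad* if $W_i$ has a nonreal exponent whose real part is its order. It suffices to show that no index is bad.

Otherwise, take a bad index of least order $\kappa$ and such an exponent $\zeta$. Let $B$ be the set of $i$ for which $W_i$ has order $\kappa$ and has $\zeta$ as an exponent. For $i\in B$, write (4.1) as

$$(r_i-x)W_i'-q_{ii}W_i=\sum_{j\ne i}q_{ij}W_j .$$

If $r_i>0$, the left side has order $\kappa-1$ and has the exponent $\zeta-1$. Then some $j$ is bad of order $\kappa-1$, which is impossible.

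So $r_i=0$ for all $i\in B$. The left side now has order at least $\kappa$, and so does every $W_j$ with $q_{ij}>0$. Any such $W_j$ that has the exponent $\zeta$ has $j\in B$. In the variable $u=-\log x$, the equations for $i\in B$ read $dW_i/du=(QW)_i$. Taking the parts with exponent $\zeta$ shows that $-\zeta$ is an eigenvalue of $Q_{BB}$.

On the other hand, $dW_B/du\ge Q_{BB}W_B$, so

$$W_B(u)\ge e^{Q_{BB}(u-u_0)}W_B(u_0)\qquad(u\ge u_0).$$

Choose $u_0$ so that all entries of $W_B(u_0)$ are positive. The inequality shows that every eigenvalue of $Q_{BB}$ has real part at most $-\kappa$. Thus $-\zeta$ is a nonreal eigenvalue of largest real part, contrary to the Perron–Frobenius theorem. ∎

**Lemma 4.3.** *If $H$ is a real solution of* (4.1) *on $(0,\delta]$ with $H(0+)=0$, then $|H_i|\le CF_i$ there for all $i$.*

**Proof.** If $r_i=0$, then $F_i(\delta)>0$, since the chain may remain at $i$ for a long time. Choose $C$ so that $|H_i(\delta)|\le CF_i(\delta)$ for these $i$, and let $W=CF\pm H$.

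Start the chain at any state $i$, and let $dZ/dt=Z-r_{X(t)}$ with $Z(0)=x\in(0,\delta)$. By (4.1), $W_{X(t)}(Z(t))$ is a bounded martingale up to the exit time $\tau$ of $Z$ from $(0,\delta)$.

The time $\tau$ is finite almost surely. Indeed, each visit to a state with positive reward drives $Z$ to 0 with probability bounded away from zero, and if such visits cease then $Z$ grows exponentially. At an exit through 0, the martingale equals $CF_{X(\tau)}(0+)\ge0$. At an exit through $\delta$, the current reward is almost surely 0, so the martingale is again nonnegative. Optional stopping gives $W_i(x)\ge0$. ∎

We can now prove the characterization.

**Theorem 2.** *Let $\Sigma$ be a finite set of real numbers and let $\mu$ be a probability measure. The following are equivalent.*

(a) *$\mu$ is the law of the return, at discount rate 1, of a stationary policy in some finite continuous time decision process with reward rates in $\Sigma$ and some initial distribution.*

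(b) *The same holds with a policy whose chain is absorbing.*

(c) *$\mu$ is a finite mixture of point masses at points of $\Sigma$ and of densities that are basic for subsets of $\Sigma$.*

**Proof.** Theorem 1 shows that (c) implies (b), and (b) implies (a).

Assume (a), and let $T$ be the first time the reward changes. Condition on the initial state, on whether $T$ is finite, and on the state $j$ entered at time $T$. This expresses $\mu$ as a finite mixture of point masses in $\Sigma$ and laws $k*_r\mu_j$, where $r_j\ne r$ and $k$ is phase-type. We show that each such law has a basic density.

Write $k(u)=ce^{Su}s$, where $c$ is an initial row vector, $S$ is the matrix of rates among the phases, and $s=-S\mathbf 1$. We may assume that every phase can be reached from $c$. Use the chain consisting of these phases, each with reward $r$, followed by the states accessible from $j$. Let $\Sigma'$ be its set of rewards, with extremes $a<b$. For a solution $W$ of its system (4.1), write $cW$ for the combination of the phase components.

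Since $\mu_j$ has no atom at $r$, the law $k*_r\mu_j$ has the density $\varphi=cF'$. By Lemma 4.1, $\varphi$ is Fuchsian for $\Sigma'$. Each branch has the form $cW'$ and is integrable at every point of $\Sigma'$.

*Positivity.* Let $i$ be a state with exit rate $q>0$, and let $Y$ be the return counted from its first jump. Then $\mu_i$ is the law of $r_i+e^{-\tau}(Y-r_i)$, where $\tau$ is exponential and independent of $Y$. Hence

$$F_i'(x)=q\,|x-r_i|^{q-1}\,E\big[\,|Y-r_i|^{-q};\ x\text{ lies between }r_i\text{ and }Y\,\big].$$

The support of $\mu_i$ contains every reward accessible from $i$, because a state can be reached quickly and occupied for a long time. So if $a$ and $b$ are both accessible from $i$, then $F_i'$ is bounded away from zero near every point of $(a,b)\setminus\{r_i\}$. This applies to each phase and gives (B1). If $a<r<b$, it also applies to $j$.

*Interior points other than $r$.* At such a point, (4.1) and Lemma 4.1 show that every $cW'$ is dominated by $(0,0)$. With the lower bound just proved, this gives (B2) and (B3).

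*The point $r$, if it is interior.* The same reasoning shows that $W_j'$ is dominated at $r$ by $(0,0)$, and that $F_j'$ has positive one-sided limits there. On either side of $r$, let $v(u)$ be the vector with entries $e^{-u}W_i'(r\pm e^{-u})$, where $i$ ranges over the phases. Differentiating (4.1) gives

$$v'=Sv+s\,e^{-u}W_j'(r\pm e^{-u}).\tag{4.2}$$

Therefore, for large $u_0$,

$$cv(u)=ce^{S(u-u_0)}v(u_0)+\int_{u_0}^uk(u-y)\,e^{-y}\,W_j'(r\pm e^{-y})\,dy .$$

Let $k(u)\asymp u^ne^{-\gamma u}$ as $u\to\infty$. Then also $ce^{Su}\mathbf 1\asymp u^ne^{-\gamma u}$. Since every phase can be reached, $-\gamma$ is the eigenvalue of $S$ of largest real part. Define

$$(\kappa,m)=\begin{cases}(\gamma-1,\,n)&\text{if }\gamma<1,\\(0,\,n+1)&\text{if }\gamma=1,\\(0,\,0)&\text{if }\gamma>1.\end{cases}$$

The integral formula gives $cW'=O(t^\kappa|\log t|^m)$ for every $W$. When $W=F$, its terms are positive and it gives $\varphi\asymp t^\kappa|\log t|^m$ on both sides.

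By (4.2), a nonreal exponent $\zeta$ of $cW'$ either is an exponent of $W_j'$, or makes $-\zeta-1$ an eigenvalue of $S$. In the first case $\operatorname{Re}\zeta>0$. In the second case $\operatorname{Re}\zeta>\gamma-1$ by the Perron–Frobenius theorem. Either way $\operatorname{Re}\zeta>\kappa$, and (E) gives (B2) and (B3).

*The endpoints.* After translating the rewards, and changing their signs if necessary, it suffices to treat $a=0$. We have $cF>0$ on $(0,\delta]$ and $cF(0+)=0$. By Lemma 4.2, $cF$ has a type $(\kappa+1,m)$ with $\kappa>-1$. Hence $\varphi$ has type $(\kappa,m)$.

Let $H$ be the real or imaginary part of the variation of a solution $W$. By Lemma 4.1, $H(0+)=0$, so $|H_i|\le CF_i$ by Lemma 4.3. Then $2CF+H$ is a nonnegative solution and $c(2CF+H)\asymp cF$. By Lemma 4.2 this combination has a type, which must be $(\kappa+1,m)$. Subtracting $2C\,cF$ and differentiating shows that $cH'$ is dominated by $(\kappa,m)$. This proves (B4). ∎

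Theorem 2 also describes the returns from a fixed initial state. Conditioning on the first jump, or conversely adding one initial state, shows that they are the point masses in $\Sigma$ and the laws $k*_r\mu$, with $k$ an exponential density, $r\in\Sigma$, and $\mu$ as in (c).

## 5. Comparing policies, and some examples

Moment optimality, like any expected utility criterion, compares two policies through the difference of their return laws. For differences, the positivity and dominance conditions disappear.

**Theorem 3.** *Let $\Sigma$ be finite with at least two points, and let $\sigma$ be a finite signed measure of total mass zero. Then $\sigma$ is a positive multiple of the difference of two return laws on $\Sigma$ if and only if it consists of atoms in $\Sigma$ and a density $g$ that is Fuchsian for $\Sigma$, with all branches integrable at every point of $\Sigma$. The two laws can be taken from two stationary policies of one process with a common initial distribution.*

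**Proof.** Necessity follows from Theorem 2. Conversely, choose $\kappa\in(-1,0)$ less than the real parts of all exponents of all branches of $g$. Put $\chi=\sum_{r\in\Sigma}|x-r|^\kappa$ on $[a,b]$. For large $C$, both $C\chi$ and $C\chi+g$ are basic, with type $(\kappa,0)$ at every point of $\Sigma$.

Add the positive atoms of $\sigma$ to $C\chi+g$, and the absolute values of its negative atoms to $C\chi$. The resulting measures have equal mass and differ by $\sigma$. After normalization they are return laws by Theorem 2. For the last assertion, take the product of the two state spaces and of the two initial distributions, and let the action decide which coordinate moves and pays. ∎

The following corollary gives conditions that can be tested without first finding a mixture.

**Corollary 5.1.** *Suppose a return law has absolutely continuous part $\varphi\ne0$, and let $[a,b]$ be the smallest interval containing the support of $\varphi$. Then $\varphi$ is Fuchsian for a finite subset of $[a,b]$, has types at $a$ and $b$, and satisfies* (B4). *The return laws on a two-point set $\{a,b\}$ are exactly the mixtures of $\delta_a$, $\delta_b$, and a single density that is basic for $\{a,b\}$.*

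**Proof.** Write $\varphi$ as a finite sum of basic functions. A summand whose left endpoint exceeds $a$ vanishes near $a$, and all its branches are analytic at $a$. The other summands are positive near $a$, so their sum has the type of the largest of them. An expansion dominated by the type of any summand is dominated by that type. The same holds at $b$. The last assertion now follows from Theorem 2. ∎

**Example 1.** Let $\varphi$ be proportional to $(1+\sqrt x)^\gamma$ on $(0,1)$. It is Fuchsian for $\{0,1\}$ and has type $(0,0)$ at both ends. Its branches are multiples of $(1+\sqrt x)^\gamma$ and of

$$(1-\sqrt x)^\gamma=(1-x)^\gamma(1+\sqrt x)^{-\gamma}.$$

Condition (B4) always holds at 0, and it holds at 1 exactly when $\gamma\ge0$. So for $\gamma\ge0$, $\varphi$ is the return density of a finite chain paying only 0 or 1. For $\gamma<0$ it is not the return density of any finite chain, although it is positive, analytic in $(0,1)$, and continuous on $[0,1]$.

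**Example 2.** The phase-type class is closed under maxima of independent variables, but the class of return laws is not. The arcsine law, $F(x)=(2/\pi)\arcsin\sqrt x$, has a basic density. The density of $F^2$ has type $(0,0)$ at 0. A loop around 1 changes $F^2$ into $(2-F)^2$, and the derivative of this branch has a variation of order $x^{-1/2}$ at 0. Thus (B4) fails.

**Example 3.** Jaquette (1975) shows that piecewise constant policies do no better than stationary ones under moment optimality. They nevertheless produce laws that no stationary policy can produce, even in a larger finite process. Let a machine pay at rate 1 until it fails, with failure rate $q>0$, and let the policy shut it off at a fixed time $t_0>0$. The return has an atom at $b=1-e^{-t_0}$ and density $q(1-x)^{q-1}$ on $(0,b)$. Unless $q$ is an integer, this density has a singular point at $1\notin[0,b]$. By Corollary 5.1 and Lemma 3.2, the law is the return of a stationary policy in some finite process if and only if $q$ is an integer.

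We give no bound on the number of states used in Theorem 1. We also do not determine which return laws come from an irreducible chain started in equilibrium.
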